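# Reheating Makes Hidden-State Convex Gradient Descent Universal for Pure Differential Privacy on Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the noise schedule of private gradient descent determines which problems it can solve. For every $\epsilon$-differentially private algorithm with $\epsilon\le1$ and finite domain and range, we construct a smooth, strongly convex objective on which noisy gradient descent simulates that algorithm. On every dataset, the last iterate decodes to the algorithm's output, up to a prescribed total variation error. The step size is constant and the noise schedule is fixed in advance. With intermediate iterates hidden, the standard bound for amplification by iteration certifies $\tilde O(\epsilon)$-zero-concentrated differential privacy. The objective consists of position-dependent linear losses and a public random regularizer, which may be expensive to evaluate.

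The schedule alternates between noiseless stretches and bursts of noise. Under the standard bound, such reheating is necessary. At a constant privacy budget, selecting among $m$ candidates takes $\tilde\Omega(\sqrt m)$ records if the step size and noise never increase. With noise added only at the end, two steps on an efficiently computable objective need only $\mathrm{polylog}(m)$ records.

## 1 Introduction

Noisy gradient descent is the default method for private learning, in part because its privacy guarantee is easy to verify. The guarantee follows from a few constants of the objective and from the schedule of step sizes and noise levels. The designer is then free to choose the features, the regularizer and the schedule. This raises a basic question: *how much of differential privacy can be reached through these choices alone?*

Work on schedules has concentrated on convergence rates. Uniform noise is already minimax optimal, up to logarithmic factors, for convex empirical risk minimization (Bassily et al., 2014), and decaying noise can improve on it for particular problems (Hong et al., 2022). Fay et al. (2023) derive decaying schedules by minimizing the ratio of privacy cost to progress at each step. They suggest combining this principle with amplification by iteration and planning over longer horizons.

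We find that these two changes together greatly enlarge what the method can do. A noiseless step has infinite privacy cost when charged on its own, so a rule based on per-step cost never selects it. When the iterates are hidden, later noise can pay for such steps, and they make the method universal. Our contributions are the following.

1. We prove that noisy gradient descent on one constructed, strongly convex objective approximately simulates any $\epsilon$-DP algorithm with $\epsilon\le1$ and finite domain and range. The last iterate is $\tilde O(\epsilon)$-zCDP. In particular, any such learner with $n$ samples can be replaced by a $\rho$-zCDP run with $\tilde O(n/\rho)$ samples, for $\rho\le1$.
2. For efficient learners that usually return one fixed answer, we give an efficient construction with two steps and condition number 3.
3. We show that, under the standard privacy bound, hiding the iterates of a schedule that never reheats saves at most a logarithmic factor.
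4. We determine the sample complexity of private selection for both kinds of schedules under that bound, up to logarithmic factors. The gap is exponential.

Section 2 collects background. Section 3 presents the simulation and the limits of cooling, and Section 4 applies them to selection. Sections 5 and 6 discuss limitations and related work. All proofs are in Appendix A.

## 2 Background

**Convex optimization** A differentiable function $F$ is *$M$-smooth* if its gradient is $M$-Lipschitz. It is *$\mu$-strongly convex* if $F-\frac\mu2\|\cdot\|^2$ is convex, and we allow $\mu=0$. If both hold and $\eta\le1/M$, the map $\theta\mapsto\theta-\eta\nabla F(\theta)$ is $(1-\eta\mu)$-Lipschitz.

**Differential privacy** A dataset is a tuple $D=(x_1,\dots,x_N)$ from a finite set $\mathcal X$ with $|\mathcal X|\ge2$. We write $d_H$ for Hamming distance and call datasets at distance one *neighbors*.

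**Definition 1** (Pure and concentrated privacy). *An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]$ for all neighbors and all events $S$. It is $\rho$-zCDP (Bun & Steinke, 2016) if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between $\mathcal A(D)$ and $\mathcal A(D')$ is at most $\alpha\rho$.*

**Codes** A *code* is a set of unit vectors with pairwise distances at least 1. Random sign vectors and Hoeffding's inequality give a code of any size $k\ge2$ in dimension $\lceil16\ln k\rceil$. We fix such a code $\{\phi(x):x\in\mathcal X\}$ and put $s_D=(\phi(x_1),\dots,\phi(x_N))$. Then

$$\|s_D\|^2=N,\qquad \|s_D-s_{D'}\|^2\ge d_H(D,D').$$

## 3 What a Noise Schedule Can Compute

We consider objectives

$$F_D(\theta)=r(\theta)+\frac1N\sum_{n=1}^N f_n(\theta;x_n),\qquad\theta\in\mathbb R^d.\tag{1}$$

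The regularizer $r$ does not depend on the data, and each $f_n(\cdot\,;x)$ is differentiable and $L$-Lipschitz. The subscript $n$ amounts to treating a record's position as part of the record. Every $F_D$ is $M$-smooth and $\mu$-strongly convex. The gradient has sensitivity at most $\Delta=2L/N$.

Starting from a fixed $\theta_0$, the algorithm iterates

$$\theta_t=\theta_{t-1}-\eta_t\big(\nabla F_D(\theta_{t-1})+\zeta_t\big),\qquad\zeta_t\sim\mathcal N(0,\sigma_t^2I),\quad t=1,\dots,T,\tag{2}$$

with a fixed schedule satisfying $0<\eta_t\le1/M$ and $\sigma_t\ge0$.

**Definition 2** (Cooling). *A schedule is cooling if its temperature $\eta_t\sigma_t^2$ is non-increasing in $t$. Otherwise it reheats.*

Any combination of constant or decaying step sizes with constant or decaying noise is cooling. This includes the data-independent schedules of Fay et al. (2023).

### 3.1 Main Idea

Noiseless steps can copy $s_D$ into one block of the parameter vector. A convex regularizer can then write any sufficiently stable function of $s_D$ into a second block. Convexity bounds the sensitivity of the whole vector, so one burst of noise makes it private while leaving the second block readable.

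We show that logarithmically many adaptive measurements of this kind suffice to sample the output of a pure DP algorithm. We then place the measurements at geometrically decreasing scales within one convex objective. The result of each burst stays nearly frozen at its own scale and selects the function computed at the next.

### 3.2 Privacy cost

Charging every step by composition gives $\sum_t\Delta^2/(2\sigma_t^2)$. More generally, we call an algorithm *$\rho$-composed* if it sees the data only through a bounded number of gradients with Gaussian noise, and $\sum_t\Delta_t^2/(2\sigma_t^2)\le\rho$ on every transcript. Such an algorithm may choose its losses, query points and noise levels adaptively, and its losses need not be convex.

When only $\theta_T$ is released, payment can be deferred. A *plan* is a sequence $p_t\in[0,1]$ with $p_0=0$ and $p_T=1$. It specifies the fraction of the accumulated sensitivity paid at step $t$. Define

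$$z_0=0,\qquad z_t=(1-\eta_t\mu)(1-p_{t-1})z_{t-1}+\eta_t,$$

$$\rho_{\rm last}=\min_{\text{plans}}\ \sum_{t=1}^T\frac{\Delta^2(p_tz_t)^2}{2\eta_t^2\sigma_t^2},\tag{3}$$

where $0/0=0$ and a positive number divided by zero is infinite. This is the standard bound for amplification by iteration on an unconstrained domain (Feldman et al., 2018; Altschuler & Talwar, 2022). We use the following form of their argument.

**Lemma 1** (Steering). *Let $(\theta_t)$ be a run of Equation 2 on any differentiable objective $G$. Let $(\theta_t')$ be a run on $F_D$ with the same schedule, and put $e_t=\|\nabla G(\theta_{t-1})-\nabla F_D(\theta_{t-1})\|$. For every plan there are random variables $g_t\ge0$ such that*

$$g_0=\|\theta_0-\theta'_0\|,\qquad g_t\le(1-\eta_t\mu)(1-p_{t-1})g_{t-1}+\eta_te_t,$$

$$\mathrm{KL}(\theta_T\,\|\,\theta'_T)\le\mathbb E\sum_t\frac{(p_tg_t)^2}{2\eta_t^2\sigma_t^2}.$$

*Moreover, the last iterate of Equation 2 is $\rho_{\rm last}$-zCDP.*

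### 3.3 Reheating schedules

A *query tree* is a rooted tree whose leaves have the same depth and whose nodes at each level have equally many children. The children are indexed by vectors $c_1,c_2,\dots$ from a code. Each internal node $a$ carries a vector-valued function $q_a$ of the dataset, and each leaf carries an output label.

The *noisy descent* starts at the root. At node $a$ it observes $o\sim\mathcal N(q_a(D),\nu^2I)$ and moves to the child $i$ that maximizes $\langle c_i,o\rangle$. The *margin* of this move is the difference between the two largest inner products.

**Lemma 2** (Sampling by descent). *Let $\mathcal A$ be $\epsilon$-DP with finite range, let $\epsilon\in(0,1]$ and $\gamma\in(0,1/4]$, and put $\nu=1/(24\sqrt{8\epsilon})$. There is a random query tree of depth $K=O(\log(N/\gamma))$ with $2^B$ leaves, where $B=O(N+\log(1/\gamma))$. Its shape depends only on $N,\epsilon,\gamma$, its code has dimension $O(B)$, and:*

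*(a) Every realization satisfies, for all $a,D,D'$,*
$$\|q_a(D)-q_a(D')\|^2\le\tfrac12d_H(D,D'),\qquad\|q_a(D)\|^2\le B/\epsilon.$$

*(b) For every $D$, the tree and descent can be coupled with a sample of $\mathcal A(D)$ so that, with probability at least $1-\gamma/2$, the final label equals that sample and every margin is at least $\gamma/(240K)$.*

Each of these queries can be read from the minimizer of a well-conditioned problem.

**Lemma 3** (Queries as minimizers). *If $q$ satisfies the bounds in Lemma 2(a), there is a convex, 1-smooth, $\sqrt{N+B/\epsilon}$-Lipschitz function $h$ with $h(0)=0$ such that, for every $D$,*

$$\tfrac12\|(u,v)\|^2+h(u,v)-3\langle s_D,u\rangle\tag{4}$$

*is minimized at $(u,v)=(2s_D,q(D))$.*

Our main result carries out the entire descent within one run on one objective.

**Theorem 1** (Universality). *Let $\epsilon\in(0,1]$, $\gamma\in(0,1/4]$ and*

$$\ell=\ln\frac{N\log_2|\mathcal X|}{\epsilon\gamma}.$$

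*There are linear losses $f_n$ in dimension $d=O(N\ell^2\log|\mathcal X|)$, numbers $0<\mu\le M$, and a schedule with the following properties.*

*(a) The step size is $\eta_t=1/(2M)$. There are $e^{O(\ell^2)}$ steps, of which $O(\ell)$ are noisy, and*
$$\rho_{\rm last}=O(\epsilon\,\ell^4).$$

*(b) For every $\epsilon$-DP algorithm $\mathcal A$ on $\mathcal X^N$ with finite range, there is a data-independent random pair consisting of a regularizer $r$ and a decoder $\mathrm{Dec}$. The regularizer is always $\mu$-strongly convex and $M$-smooth, and the run from $\theta_0=0$ satisfies*
$$\mathrm{TV}\big(\mathrm{Dec}(\theta_T),\,\mathcal A(D)\big)\le\gamma\qquad\text{for every }D\in\mathcal X^N.$$
*Here the law of $\mathrm{Dec}(\theta_T)$ includes the draw of the pair.*

Three features of this result deserve mention.

- It reproduces the output distribution on every dataset, without additional records.
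- The losses and the schedule do not depend on $\mathcal A$.
- The privacy guarantee holds for every draw of $r$, so $r$ can be published. It uses only smoothness, convexity and the Lipschitz constant of the losses.

For statistical tasks, the privacy overhead can be exchanged for samples.

**Corollary 1** (Learners). *Let $\mathcal A$ be a 1-DP algorithm on $\mathcal X^n$ with finite range, and let $\rho\in(0,1]$ and $\gamma\in(0,1/4]$. There is a run as in Theorem 1 with $\rho_{\rm last}\le\rho$ and*

$$N=O\Big(\frac n\rho\,\ln^4\frac{n\log_2|\mathcal X|}{\rho\gamma}\Big)$$

*whose decoded output on $P^N$ is within total variation $\gamma$ of $\mathcal A(P^n)$, for every distribution $P$.*

The regularizer in Theorem 1 need not be efficiently computable. A simpler construction is efficient when the learner has a canonical answer.

**Proposition 1** (Two efficient steps). *Let $\mathcal A$ be a deterministic polynomial-time map from $n$ binary strings of a given length to $\{\pm1\}^b$. It need not be private. Let $\rho\in(0,1]$ and $\gamma\in(0,1/4]$. For some $N=O(nb\log(b/\gamma)/\rho)$, there are an objective with $M/\mu=3$ and polynomial-time gradients, and a two-step schedule with $\sigma_1=0$ and $\rho_{\rm last}\le\rho$, with the following property. Whenever $\mathcal A(P^n)$ equals some $y^*$ with probability at least $3/4$, the signs of $b$ fixed coordinates of $\theta_2$, computed on $P^N$, equal $y^*$ with probability at least $1-\gamma$.*

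For example, take $\mathcal A$ to be Gaussian elimination. Two steps on a strongly convex objective then privately learn parities of $b$ uniform bits from $O(b^2\log b/\rho)$ examples.

### 3.4 Cooling schedules

A cooling schedule gains little from deferring payment, because later noise is never cheaper.

**Proposition 2** (Cooling reduces to composition). *If the schedule is cooling and $\rho_{\rm last}\le\rho\le1$, there is an $(8\ln N+36)\rho$-composed algorithm whose output is within total variation $1/6$ of $\theta_T$ on every dataset.*

## 4 Application to Selection

Choosing the best of $m$ candidates is the basic task in hyperparameter search. We use a standard instance. Records lie in $\{\pm1\}^m$ and are drawn independently from

$$P_j(x)=2^{-m}(1+x^{(j)}/2)$$

for an unknown $j\in\{1,\dots,m\}$. A method *solves selection* if it outputs $j$ with probability at least $2/3$, for every $j$. It may use any data-independent, possibly random, objective and decoder.

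**Proposition 3** (Lower bounds). *Suppose a method solves selection with $m\ge6$, and let $\rho\le1$.*

*(a) If it is $\rho$-composed, then $N^2\rho\ge m$. This holds even for success probability $1/2$.*

*(b) If it decodes the last iterate of a cooling schedule with $\rho_{\rm last}\le\rho$, then $N^2\rho\,(8\ln N+36)\ge m$.*

*(c) If it decodes the last iterate of any schedule with $\rho_{\rm last}\le\rho$, then $\rho\,(N+N^2/m)\ge2$.*

Part (a) follows the approach of Asi et al. (2026), and we claim no novelty for it.

All three bounds are tight up to logarithmic factors. One noisy step on the loss $-\langle\theta,x\rangle$ releases the empirical mean and solves selection with $O(\sqrt{m\log m/\rho})$ records. The coordinate with the largest mean over $O(\log m)$ records equals $j$ with probability at least $3/4$. Proposition 1 therefore solves selection with $O(\log^2m\,\log\log m/\rho)$ records. Table 1 summarizes the comparison.

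| Privacy bound | Schedules | Records needed and sufficient |
|---|---|---|
| Composition | All, including adaptive | $\sqrt{m/\rho}$ |
| Equation 3 | Cooling | $\sqrt{m/\rho}$ |
| Equation 3 | All fixed schedules | $\min\{1/\rho,\sqrt{m/\rho}\}$ |

Table 1: Sample complexity of selection for $\rho\le1$, up to factors polylogarithmic in $m$ and $1/\rho$.

Part (c) also shows that the linear dependence on $\epsilon$ in Theorem 1 cannot be improved in general. For large $m=N$, the exponential mechanism (McSherry & Talwar, 2007) succeeds with probability $0.9$ at $\epsilon=O(\log N/N)$. Any run that simulates it with error $0.1$ must have $\rho_{\rm last}\ge1/N=\Omega(\epsilon/\log N)$.

## 5 Discussion and Future Work

Convexity is usually the price of amplification by iteration. Our results show that, with reheating, convex objectives remain expressive enough to capture pure private learning on finite domains. At a constant budget, the overhead in samples is polylogarithmic.

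The results have three main limitations. First, the objectives are constructed surrogates, and we do not improve the excess risk of a prescribed loss. Second, Theorem 1 uses quasi-polynomially many steps and a possibly intractable regularizer, and it does not cover approximate DP. Third, Proposition 2 concerns Equation 3 and does not rule out sharper analyses of particular objectives.

It remains open whether reheating gives a comparable gain for commonly used regularizers, and which efficient private algorithms admit efficient simulations.

## 6 Related Work

**Noise schedules** Lee & Kifer (2018), Hong et al. (2022), Fay et al. (2023) and Biccari & Song (2026) allocate a budget across steps by composition. Adding noise only at the end is output perturbation (Chaudhuri et al., 2011). Noiseless phases separated by geometrically shrinking noise appear in the localization method of Feldman et al. (2020). Our schedule has the same shape.

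**Hidden iterates** Feldman et al. (2018), Altschuler & Talwar (2022), Ye & Shokri (2022) and Bok et al. (2024) bound the privacy loss of the last iterate. These works improve the guarantee for a given run. To our knowledge, neither the universality of runs certified in this way nor the separation between cooling and reheating was known.

**Universality** Abbe & Sandon (2020) and Abbe et al. (2021) simulate arbitrary learners by high-precision gradient descent on constructed non-convex models, without privacy. Storing the sample in the iterate is a familiar device in lower bounds for convex optimization (e.g., Livni, 2024). Lemma 3 is an instance of smooth convex interpolation (Taylor et al., 2017). Proposition 1 embeds sample-and-aggregate (Nissim et al., 2007) in a regularizer.

**Selection with Gaussian noise** Steinke (2025) solves selection by descending a tree with arbitrary low-sensitivity queries. Leeman & Manurangsi (2025) reach nearly optimal error by creating large gaps between candidates. Lemma 2 combines these ideas with exponential races (Maddison et al., 2014; Li & El Gamal, 2018). It reproduces a full output distribution, using queries that vary only as the square root of Hamming distance. Lower bounds for selection in restricted models include those of Cheu & Ullman (2021) and Asi et al. (2026).

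## A Proofs

### A.1 Lemma 1

*Proof.* Start an auxiliary process at $\tilde\theta_0=\theta'_0$. Let $U_t$ be the noiseless $G$-update of $\theta_{t-1}$, and let $\tilde U_t$ be the noiseless $F_D$-update of $\tilde\theta_{t-1}$. With $\zeta_t$ the noise of the first run, set

$$\tilde\theta_t=\tilde U_t+p_t(U_t-\tilde U_t)-\eta_t\zeta_t,\qquad g_t=\|U_t-\tilde U_t\|.$$

Then $\|\theta_t-\tilde\theta_t\|=(1-p_t)g_t$, so $\tilde\theta_T=\theta_T$. The recursion for $g_t$ follows because the $F_D$-update is $(1-\eta_t\mu)$-Lipschitz.

The auxiliary process is a run on $F_D$ driven by the noise $\zeta_t-p_t(U_t-\tilde U_t)/\eta_t$. By induction, the past of this noise determines the past of $\zeta$. Given its past, it is therefore Gaussian with covariance $\sigma_t^2I$ and a mean of norm $p_tg_t/\eta_t$. The chain rule and data processing give the KL bound.

If $G=F_{D'}$ for a neighbor $D'$ and the starting points agree, then $g_t\le\Delta z_t$ always. Two Gaussians with covariance $\sigma^2I$ and means at distance $a$ have Rényi divergence $\alpha a^2/(2\sigma^2)$. Adaptive composition and data processing give $\rho_{\rm last}$-zCDP. ∎

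### A.2 Lemma 2

*Proof.* **Construction.** Put $b_0=\lceil8\log_2(32/\gamma)\rceil$. The first $b_0$ levels are binary. After that, each node in a level with $2^b$ nodes has $2^b$ children, so $b$ doubles. We stop at the first $B\in\{b_0,2b_0,4b_0,\dots\}$ with $B\ge24\epsilon N$. This gives the stated bounds on $K$ and $B$. We use a code of size $2^B$.

Discard outputs of probability zero, which are the same for all datasets by pure privacy. For every leaf $w$ and output $y$, draw an independent unit exponential $E_{w,y}$, and define

$$\tau_{w,y}(D)=\frac{E_{w,y}}{\Pr[\mathcal A(D)=y]},\qquad\tau_w(D)=\min_y\tau_{w,y}(D).$$

Let $y_w(D)$ be the minimizer. Label $w$ by $y_w(D_0)$, where $D_0$ is a fixed dataset. The time $\tau_a(D)$ of a node $a$ is the minimum time of a leaf below it.

At an internal node, let $i^*$ be the child with the smallest time, and let $\tau_{(1)}\le\tau_{(2)}$ be the two smallest times of its children. Define

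$$\Gamma=\min\Big\{B,\ \ln\frac{\tau_{(2)}}{\tau_{(1)}}\Big\},\qquad q_a(D)=\sqrt{\frac{\Gamma}{8\epsilon}}\;c_{i^*}.$$

**Part (a).** The norm bound is immediate. If $d_H(D,D')=k$, the logarithm of each time changes by at most $\epsilon k$. If the winning child is unchanged, then

$$(\sqrt\Gamma-\sqrt{\Gamma'})^2\le|\Gamma-\Gamma'|\le2\epsilon k.$$

If the winners are $i\ne i'$, then

$$\Gamma+\Gamma'\le\ln\frac{\tau_{i'}(D)}{\tau_i(D)}+\ln\frac{\tau_i(D')}{\tau_{i'}(D')}\le2\epsilon k,$$

so $\|\sqrt\Gamma c_i-\sqrt{\Gamma'}c_{i'}\|^2\le4\epsilon k$. Dividing by $8\epsilon$ proves (a).

**Part (b).** Fix $D$. The leaf times are independent unit exponentials. They are independent of the minimizers $y_w(D)$, each of which has the law of $\mathcal A(D)$. The descent depends only on the leaf times and its own noise. Hence $y_w(D)$ at the final leaf has exactly the law of $\mathcal A(D)$, and we use it as the coupled sample.

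For any child $i\ne i^*$, we have $\langle c_{i^*}-c_i,c_{i^*}\rangle=\frac12\|c_{i^*}-c_i\|^2\ge\frac12$. Bounding the probability that the noise cancels half of this mean gives

$$\Pr\Big[\sqrt{8\epsilon}\,\langle c_{i^*}-c_i,o\rangle\le\tfrac14\sqrt\Gamma\ \Big|\ \text{times}\Big]\le\tfrac12e^{-18\Gamma}.\tag{5}$$

At the current node $a$, let $n_a$ be the number of leaves below it and put $X=n_a\tau_a$. The history up to reaching $a$ depends on its subtree only through $\tau_a$. Suppose $a$ has $k$ children. Given that history and $X$, memorylessness shows that $n_a(\tau_{(2)}-\tau_{(1)})$ is exponential with rate $(k-1)/k$.

*Binary levels.* Here $E=\frac{n_a}2(\tau_{(2)}-\tau_{(1)})$ is a unit exponential. The next value of $X$ is $X/2$ if the descent picks $i^*$, and $X/2+E$ otherwise. By Equation 5, the latter has conditional probability at most

$$\tfrac12e^{-\Gamma}\le\tfrac12\big(X/(2E)+e^{-B}\big).$$

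Thus $\mathbb E[X_{\rm next}\mid X]\le\frac34X+\frac12e^{-B}$. At the root $\mathbb EX=1$, so after $b_0$ levels $\mathbb EX\le3(3/4)^{b_0}$. By Markov's inequality, $X\le2^{-b_0/4}$ except with probability $3\cdot2^{-b_0/8}$.

At each binary level, $\sqrt{8\epsilon}\langle c_1-c_2,o\rangle$ is conditionally Gaussian with standard deviation at least $1/24$. Its absolute value is below $\gamma/(80b_0)$ with probability at most $\gamma/(4b_0)$. Since $\sqrt{8\epsilon}<3$, all these margins are at least $\gamma/(240K)$ except with probability $\gamma/4$.

*Doubling levels.* Suppose the current level has $2^b$ nodes and $X\le2^{-b/4}$. Except with probability $2^{-b/8}$, we have $n_a(\tau_{(2)}-\tau_{(1)})\ge2^{-b/8}$. In that case $\Gamma\ge(b/8)\ln2\ge1$.

By Equation 5 and a union bound, the descent then picks $i^*$ with margin at least $1/12$, except with probability $2^b2^{-18b/8}\le2^{-b/8}$. The new value is $2^{-b}X\le2^{-(2b)/4}$, so the hypothesis persists. The failure probabilities of these levels sum to at most $4\cdot2^{-b_0/8}$.

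*The leaf.* If nothing has failed, $\tau_w\le2^{-B/4}$. Given the history, $\tau_w$ and $y_w(D)$, the gap between the two smallest $\tau_{w,y}(D)$ is exponential with rate at most 1. Except with probability $2^{-B/8}$, their ratio exceeds $2^{B/8}\ge e^{2\epsilon N}$. Passing from $D$ to $D_0$ changes each time by a factor of at most $e^{\epsilon N}$, so $y_w(D_0)=y_w(D)$.

The total failure probability is at most $8\cdot2^{-b_0/8}+\gamma/4\le\gamma/2$. ∎

### A.3 Lemma 3

*Proof.* Define

$$\bar h(u,v)=\max_{D'}\big\{\langle s_{D'},u\rangle-\langle q(D'),v\rangle+\|q(D')\|^2\big\}.$$

At $(s_D,2q(D))$, the piece indexed by $D'$ equals

$$N-\|q(D)\|^2-\tfrac12\|s_D-s_{D'}\|^2+\|q(D)-q(D')\|^2,$$

which is largest at $D'=D$. Hence $(s_D,-q(D))$ is a subgradient there.

Let $h$ be the Moreau envelope $\min_p\{\bar h(p)+\frac12\|\cdot-p\|^2\}$, shifted so that $h(0)=0$. It is convex and 1-smooth, and it inherits the Lipschitz bound $\sqrt{N+B/\epsilon}$. Also, $\nabla h(p+g)=g$ whenever $g\in\partial\bar h(p)$. Therefore $\nabla h(2s_D,q(D))=(s_D,-q(D))$, and the gradient of Equation 4 vanishes at $(2s_D,q(D))$. ∎

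### A.4 Theorem 1

*Proof.* Draw the tree of Lemma 2. Let $h_a$ be the function that Lemma 3 gives for $q_a$, and let $d_0=O(N\log|\mathcal X|+B)$ be its dimension. Let $\Lambda$ be the least integer with

$$\Lambda\ge\max\big\{5\sqrt{N+B/\epsilon},\ B,\ 240K/\gamma,\ 2K\nu\sqrt{d_0/\gamma}\big\},$$

and put

$$\lambda=\Lambda^{-8},\qquad\beta=\Lambda^{-3},\qquad J=\lceil9\ln\Lambda\rceil.$$

Then $\Lambda\ge100$, $J\le\Lambda$, and $K,J=O(\ell)$.

**The objective.** Write $\theta=(\lambda\omega_1,\dots,\lambda^K\omega_K)$ with $\omega_k=(u_k,v_k)\in\mathbb R^{d_0}$, so that $d=Kd_0$. Identify a leaf with its sequence of child indices $w=(w_1,\dots,w_K)$. Let $w_{<k}$ denote its ancestor at depth $k-1$. Define

$$H_w(\theta)=\sum_{k=1}^K\lambda^k\big[h_{w_{<k}}(\omega_k)+\beta\langle c_{w_k},v_k\rangle\big],\tag{6}$$

$$r(\theta)=\sum_k\frac{\lambda^k}2\|\omega_k\|^2+\lambda^{K+1}\ln\sum_w\exp\big(H_w(\theta)/\lambda^{K+1}\big),$$

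$$F_D(\theta)=r(\theta)-3\sum_k\lambda^k\langle s_D,u_k\rangle.$$

The last term has the form required by Equation 1, with linear losses, $L=3N\sqrt K$ and $\Delta=6\sqrt K$.

A log-sum-exp of convex functions is convex, so $r$ is $\lambda^{-1}$-strongly convex. Each $H_w$ is $\lambda^{-K}$-smooth and has gradient norm at most $\sqrt K\Lambda$. Hence $r$ is smooth with constant

$$2\lambda^{-K}+K\Lambda^2\lambda^{-K-1}\le M:=\lambda^{-K-2}.$$

**The schedule.** Put $\eta=1/(2M)$. Stage $k=1,\dots,K$ consists of $2J\lambda^k/\eta$ steps, which is an even integer. Only its last step is noisy, with $\eta\sigma_t=\lambda^k\nu$. We view that step as a noiseless update followed by *burst $k$*. The total number of steps is $\Lambda^{O(K)}=e^{O(\ell^2)}$.

Take the plan with $p_t=1$ at bursts and $p_t=0$ elsewhere. At burst $k$ we have $z_t\le2J\lambda^k$, so

$$\rho_{\rm last}\le K\,\frac{\Delta^2(2J)^2}{2\nu^2}=O(\epsilon K^2J^2).$$

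This proves (a).

**The dynamics.** Let $\pi_w\propto\exp(H_w/\lambda^{K+1})$ be the normalized weights of the leaves. A noiseless update is

$$\omega_j\leftarrow\omega_j-\frac{\eta}{\lambda^j}\Big(\omega_j+\sum_w\pi_w\big[\nabla h_{w_{<j}}(\omega_j)+\beta(0,c_{w_j})\big]-(3s_D,0)\Big).\tag{7}$$

The terms after $\omega_j$ in the parentheses have total norm at most $\Lambda$, whatever the weights. Each update therefore multiplies $(\|\omega_j\|-\Lambda)_+$ by at most $1-\eta\lambda^{-j}$.

Burst $k$ adds $\lambda^{k-j}\nu Z_{k,j}$ to $\omega_j$, where the $Z_{k,j}$ are independent standard Gaussian vectors. By Markov's inequality,

$$\nu\|Z_{k,j}\|\le\Lambda\quad\text{for all }k,j\tag{8}$$

except with probability $K^2\nu^2d_0/\Lambda^2\le\gamma/4$. The next four claims assume this bound for the bursts that have already occurred.

*(i) Later blocks settle.* We claim that $\|\omega_j\|\le2\Lambda$ for all $j\ge k$ during the second half of stage $k$, up to the burst.

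Put $i=j-k+1$. By induction on $k$, at the start of the stage

$$(\|\omega_j\|-\Lambda)_+\le\Lambda+\Lambda\lambda^{-i}\le2\Lambda\lambda^{-i}.$$

The first half of the stage multiplies this by at most $\exp(-J\lambda^{1-i})\le e^{-Ji}\le(\lambda/2)^i$, which proves the claim.

*(ii) Earlier blocks freeze.* Just after burst $j$ we have $\|\omega_j\|\le3\Lambda$. All later bursts move this block by at most $2\lambda\Lambda$ in total. Noiseless updates do not increase $\max\{\|\omega_j\|,\Lambda\}$, so $\|\omega_j\|\le4\Lambda$ from then on.

The remaining factors $\eta\lambda^{-j}$ in Equation 7 sum to at most $4J\lambda$, and each multiplies a vector of norm at most $5\Lambda$. After burst $j$, the block thus moves by at most

$$22J\lambda\Lambda\le1/(4\Lambda).$$

*(iii) Frozen blocks select a node.* Let $a_j$ be the child index at level $j$ that maximizes $\langle c_i,v_j\rangle$ just after burst $j$. Suppose these choices had margin at least $1/\Lambda$ for all $j<k$, and let $a=(a_1,\dots,a_{k-1})$. By (ii), their margins remain at least $1/(2\Lambda)$.

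During the second half of stage $k$, every bracket in Equation 6 has absolute value at most $4\Lambda^2$, because $h_{w_{<j}}(0)=0$ and $\|\omega_j\|\le4\Lambda$. Let $w'$ be a leaf below $a$, and let $w$ first differ from $a$ at level $j<k$. Their brackets agree before level $j$, and their $h$-terms agree at level $j$. Hence

$$H_{w'}-H_w\ge\lambda^j\Big(\frac\beta{2\Lambda}-16\lambda\Lambda^2\Big)\ge\frac{\lambda^K}{4\Lambda^4}.$$

The leaves outside the subtree of $a$ therefore have total weight at most $2^Be^{-\Lambda^4/4}\le\Lambda^{-4}$.

*(iv) The current block computes the query.* Under the hypothesis of (iii), during the second half of stage $k$, block $k$ performs gradient descent on Equation 4 with $h=h_a$. The gradient errors are at most $\beta+2\Lambda\cdot\Lambda^{-4}=3\Lambda^{-3}$.

That objective is 1-strongly convex and 2-smooth, and its minimizer has norm at most $\Lambda$. The step sizes $\eta\lambda^{-k}\le1/2$ sum to $J$ over the half stage. Just before burst $k$,

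$$\|v_k-q_a(D)\|\le3\Lambda e^{-J}+3\Lambda^{-3}\le4\Lambda^{-3}.$$

**Coupling.** Run the noisy descent on the same tree. At each stage, maximally couple its observation with the value of $v_k$ just after burst $k$, conditionally on the past.

Suppose that so far the observations agree, Equation 8 holds, and all margins are at least $\gamma/(240K)\ge1/\Lambda$. By (iv), the next two observations are Gaussians with covariance $\nu^2I$ whose means differ by at most $4\Lambda^{-3}$. Since $1/\nu\le68$, they can be made equal except with probability $2\Lambda^{-3}/\nu\le1/\Lambda$. These probabilities sum to at most $K/\Lambda\le\gamma/4$.

The decoder reads the maximizing child index from each $v_k$ in $\theta_T$ and returns the label of the resulting leaf. If nothing has failed, (ii) shows that this is the leaf reached by the descent. Lemma 2(b), Equation 8 and the coupling fail with total probability at most $\gamma/2+\gamma/4+\gamma/4=\gamma$. This proves (b). ∎

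### A.5 Corollary 1

*Proof.* For $N\ge2n$, apply $\mathcal A$ to a uniformly random ordered subset of $n$ records. Subsampling without replacement makes this algorithm $\ln(1+(e-1)n/N)$-DP (Balle et al., 2018), and hence $(2n/N)$-DP. Its output on $P^N$ has the law of $\mathcal A(P^n)$. Theorem 1 gives

$$\rho_{\rm last}=O\Big(\frac nN\ln^4\frac{N^2\log_2|\mathcal X|}{\gamma}\Big),$$

which is at most $\rho$ for $N$ of the stated order. ∎

### A.6 Proposition 1

*Proof.* There are binary codes of constant rate that can be encoded, and decoded from a constant fraction $\delta_0\in(0,1)$ of errors, in polynomial time (Spielman, 1996). In this proof, let $\phi(x)$ be such a codeword, written as a sign vector of unit norm. A vector within squared distance $\delta_0$ of $\phi(x)$ has at most a $\delta_0$ fraction of wrong signs.

Consequently, the balls of radius $\sqrt{\delta_0}$ around the points $s_E$, for $E\in\mathcal X^n$, are disjoint. We can find the ball containing a given point, if there is one, in polynomial time. Define

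$$\psi(u)=\sum_{E\in\mathcal X^n}\big(1-\|u-s_E\|^2/\delta_0\big)_+^3\,\frac{\mathcal A(E)}{\sqrt b},\qquad\chi(v)=\frac v{\sqrt{1+\|v\|^2}}.$$

Both maps have norm at most 1, and their first two derivatives are bounded in operator norm by absolute constants. They and their derivatives are efficiently computable, and $\psi$ vanishes near the origin.

Split $N=nk$ records into groups $D_1,\dots,D_k$. For $\theta=(u_1,\dots,u_k,v)$, put

$$W(\theta)=\Big\langle\chi(v/\sqrt k),\ \sum_{i=1}^k\psi(u_i)\Big\rangle.$$

The $uu$-part of its Hessian is block diagonal with norm $O(1)$. The $uv$-part has norm $O(k^{-1/2}\sqrt k)$ by Cauchy–Schwarz, and the $vv$-part has norm $O(k^{-1}k)$. So there is an absolute constant $c_0>0$ with $\|c_0\nabla^2W\|\le1/2$. Let

$$F_D(\theta)=\tfrac12\|\theta\|^2-c_0W(\theta)-3\sum_i\langle s_{D_i},u_i\rangle.$$

Then $\mu=1/2$, $M=3/2$ and $\Delta=6$. Take $\eta_1=\eta_2=1/3$, $\sigma_1=0$ and $\sigma_2^2=72/\rho$. The plan with $p_1=0$ gives $\rho_{\rm last}\le\rho$.

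From $\theta_0=0$ we obtain $\theta_1=(s_D,0)$. The $v$-block of $\theta_2$ is

$$\frac13\Big(\frac{c_0}{\sqrt{kb}}\sum_i\mathcal A(D_i)+\mathcal N(0,\sigma_2^2I)\Big).$$

Except with probability $e^{-k/32}$, at least $5k/8$ groups return $y^*$. Each coordinate of the sum then has the correct sign and magnitude at least $k/4$. A Gaussian tail bound and a union bound show that $k=O(b\log(b/\gamma)/\rho)$ suffices. ∎

### A.7 Proposition 2

*Proof.* Fix a plan of cost at most $\rho$. Put $a_t=p_tz_t$ and $\xi_t=\Delta^2/(2\eta_t\sigma_t^2)$. Finite cost requires $\sigma_T>0$, so by cooling the $\xi_t$ are finite and non-decreasing. The plan costs $\sum_t\xi_ta_t^2/\eta_t$, while composition charges $\eta_t\xi_t$ for step $t$.

Let $W$ be the shortest suffix of steps with $\mu\sum_W\eta_t\ge1/4$, or the whole run if there is none. For $t\in W$,

$$C_t:=\prod_{t'>t}(1-\eta_{t'}\mu)\in[3/4,1].$$

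Unroll the recursion for $z_t-a_t\ge0$ and use $z_T=a_T$. This gives $\sum_IC_ta_t\ge\sum_IC_t\eta_t$ for every suffix $I\subseteq W$. Hence $\sum_Ia_t\ge\frac34\sum_I\eta_t$, and Cauchy–Schwarz yields

$$\sum_Ia_t^2/\eta_t\ge\tfrac12\sum_I\eta_t.$$

On $W$, the sequence $\xi_t$ is a nonnegative combination of indicators of suffixes. Therefore

$$\sum_W\eta_t\xi_t\le2\rho.\tag{9}$$

If $W$ is the whole run, we are done. Otherwise, monotonicity and Equation 9 give $\xi_t\le8\mu\rho$ for all steps before $W$. Let $V$ be the shortest block immediately before $W$ with $\mu\sum_V\eta_t\ge\ln(24N)$, or all earlier steps if there is none. Since $\mu\eta_t\le1$, the composition cost of $V\cup W$ is at most

$$2\rho+8\rho(\ln(24N)+1)\le(8\ln N+36)\rho.$$

Consider the run that uses a fixed dataset before $V$ and the true dataset afterwards. It is composed with this budget. If no step precedes $V$, it is the original run.

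Otherwise, drive both runs with the same noise until $W$. Before $V$, their gradient fields differ by at most $2L$, so their distance stays at most $2L/\mu$. After $V$, contraction reduces the distance to at most $g=\Delta/(24\mu)$.

Condition on these two positions and apply Lemma 1 on $W$, with $e_t=0$ and $p_t=\eta_t/\sum_{t'\ge t}\eta_{t'}$. Then $p_tg_t\le g\eta_t/\sum_W\eta_{t'}\le4\mu g\eta_t$. By Equation 9, the final laws have KL divergence at most

$$(4\mu g/\Delta)^2\cdot2\rho\le1/18.$$

Pinsker's inequality bounds their total variation by $1/6$. ∎

### A.8 Proposition 3

*Proof.* Let $Q$ be uniform on $\{\pm1\}^m$. Any output law that does not depend on $j$ has average success probability at most $1/6$. By Pinsker's and Jensen's inequalities, a method with success probability $1/2$ has average KL divergence at least $2/9$ from such a law. For success probability $2/3$ the bound is $1/2$. Both statements hold for either order of the arguments. The upper bounds below hold for every value of the method's data-independent randomness.

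**(a)** We prove this for every $\rho>0$. At each step, let record $n$ publish its own gradient plus $\mathcal N(0,N\sigma_t^2I)$. Averaging and adding the public gradient $\nabla r$ recovers the noisy gradient, so the resulting transcript $\Pi$ simulates the method.

Let $D\sim Q^N$. Comparing with the transcript in which all record gradients are zero gives

$$I(D;\Pi)\le\mathbb E\sum_t\frac{L_t^2}{2\sigma_t^2}\le\frac{N^2\rho}4.$$

Put $\alpha_{nj}=\mathbb E_Q[x_n^{(j)}\mid\Pi]$. Pinsker's inequality and the independence of the bits of $D$ give $\sum_{n,j}\mathbb E\alpha_{nj}^2\le2I(D;\Pi)$.

The likelihood of $\Pi$ factors over records, so the records remain independent given $\Pi$. The likelihood ratio of $\Pi$ under $P_j$ against $Q$ is therefore $\prod_n(1+\alpha_{nj}/2)$. Using $\mathbb E\alpha_{nj}=0$ and $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$,

$$\frac1m\sum_j\mathrm{KL}(\Pi_Q\,\|\,\Pi_{P_j})\le\frac1{4m}\sum_{n,j}\mathbb E\alpha_{nj}^2\le\frac{N^2\rho}{8m}.$$

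The left side is at least $2/9$, so $N^2\rho\ge m$.

**(b)** Proposition 2 gives an $(8\ln N+36)\rho$-composed method with success probability at least $1/2$. Apply (a).

**(c)** Apply Lemma 1 with $G=\mathbb E_{D\sim Q^N}F_D$ and an optimal plan. The run on $G$ is independent of $j$ and $D$.

Take $j$ uniform and $D\sim P_j^N$. At any fixed $\theta$, the variance of $\nabla F_D(\theta)$ given $j$ is at most $L^2/N$. Its mean differs from $\nabla G(\theta)$ by

$$\tfrac12\,\mathbb E_{x\sim Q}\Big[x^{(j)}\,\frac1N\sum_n\nabla f_n(\theta;x)\Big].$$

By Bessel's inequality, the squared norm of this difference averages to at most $L^2/(4m)$. Thus

$$\mathbb Ee_t^2\le\bar e^{\,2}:=\frac{L^2}N+\frac{L^2}{4m}.$$

Minkowski's inequality and induction give $(\mathbb Eg_t^2)^{1/2}\le\bar e\,z_t$. By Lemma 1 and convexity of KL, the average divergence is at most

$$\rho\,\frac{\bar e^{\,2}}{\Delta^2}=\rho\Big(\frac N4+\frac{N^2}{16m}\Big).$$

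It is also at least $1/2$, which proves (c). ∎
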